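\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{mdframed}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\Av}{\mathbf{A}}
\newcommand{\Gv}{\mathbf{G}}
\newcommand{\Pv}{\mathbf{P}}
\newcommand{\Vv}{\mathbf{V}}
\newcommand{\Wv}{\mathbf{W}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\xb}{\overline{\xv}}
\newcommand{\yb}{\overline{\yv}}
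\newcommand{\tv}{\boldsymbol{\theta}}
\newcommand{\lv}{\boldsymbol{\lambda}}
\newcommand{\nv}{\boldsymbol{\xi}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\sA}{\sigma_{\Av}}
\newcommand{\Cd}{C_{\phi'}}

\begin{document}

\title{Optimal Overparametrization Bounds for the Deep Inverse Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Overparametrization of DIP Networks}
\institute{}
\maketitle

\begin{abstract}
The Deep Inverse Prior (DIP) solves an inverse problem by fitting a randomly initialized neural network to a single observation. For two-layer networks with a smooth activation, the known convergence guarantees require a width of order at least $\kappa^2n^2$, where $n$ is the size of the signal and $\kappa$ is the condition number of the forward operator. We determine the width that is actually needed. When the first layer is trained by gradient flow and the output weights are independent, it is enough to take a constant times the rank of the operator plus the energy of the observable part of the signal. This width depends neither on $\kappa$ nor on the noise, and it is optimal for bounded activations. For Gaussian output weights and sigmoidal activations we compute the exact threshold for reaching zero loss. For networks of any fixed depth with all layers trained, the same width suffices up to a factor of order $\log\kappa\,\log\log\kappa$.
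\end{abstract}

\section{Introduction}

\subsection{Problem Statement}
We want to estimate a signal $\xb\in\R^n$ from the data
\begin{equation}\label{eq:forward}
\yv=\Av\xb+\epsilon\in\R^m,
\end{equation}
where $\Av\neq0$ is a known matrix and $\epsilon$ is noise. The Deep Image (or Inverse) Prior \cite{ulyanov} looks for the signal among the outputs $\gv(\uv,\tv)\in\R^n$ of a network whose input $\uv\in\R^d$ is frozen. We study the training of the parameters $\tv\in\R^p$ by the flow
\begin{equation}\label{eq:flow}
\dot\tv(t)=-\nabla\mathcal L(\tv(t)),\quad \tv(0)=\tv_0,\qquad
\mathcal L(\tv)=\frac1{2m}\norm{\Av\gv(\uv,\tv)-\yv}^2 .
\end{equation}
Projecting $\epsilon$ on $\mathrm{Im}(\Av)$ leaves the flow unchanged and does not increase $\norm\epsilon$, so we take $\epsilon\in\mathrm{Im}(\Av)$. The basic model is the two-layer network
\begin{equation}\label{eq:two}
\gv(\uv,\Wv)=\frac1{\sqrt k}\Vv\phi(\Wv\uv),\qquad \Wv\in\R^{k\times d},\quad \Vv\in\R^{n\times k},
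\end{equation}
in which only $\Wv$ is trained. For signals and noise with bounded entries, Buskulic, Qu\'eau and Fadili \cite[Theorem~1]{bqf} proved that its prediction error falls below $2\norm\epsilon$ at an exponential rate when
\begin{equation}\label{eq:old}
k\gtrsim\kappa(\Av)^2\,n\Big(\sqrt n\big(\sqrt{\log d}+1\big)+\sqrt m\Big)^2 .
\end{equation}
Their experiments succeed with far fewer neurons. We ask how large $k$ really has to be.

\subsection{Contributions}
Let $r$ be the rank of $\Av$ and $\Pv$ the orthogonal projector on its row space. We improve both parts of \cite[Theorem~1]{bqf} and keep its convergence rate.
\begin{enumerate}[label=$\bullet$]
\item For an arbitrary network, we replace the condition number hidden in the initialization condition of \cite{bqf} by the square root of its logarithm.
\item For \eqref{eq:two} with independent entries in $\Vv$, we replace \eqref{eq:old} by
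\[
k\gtrsim r+\norm{\Pv\xb}^2 .
\]
For bounded signals this is at most of order $n$. If only the columns of $\Vv$ are independent, which is all that \cite{bqf} assumes, then $k\gtrsim n^2$ suffices for such signals. For bounded activations, neither order can be lowered.
\item We identify the limit of the loss of \eqref{eq:two} for every width and initialization. For Gaussian $\Vv$ this gives a phase transition at an explicit width.
\item We obtain a nearly linear width for networks with $L\ge1$ hidden layers,
\begin{equation}\label{eq:deep}
\hv_0=\sqrt k\,\uv,\quad \zv_l=\frac{\Wv_l\hv_{l-1}}{\sqrt k},\quad \hv_l=\phi(\zv_l)\in\R^k,\quad \gv(\uv,\tv)=\frac{\Vv\hv_L}{\sqrt k},
\end{equation}
when all of $\tv=(\Wv_1,\dots,\Wv_L,\Vv)$ is trained. The multilayer case was left open in \cite{bqf}.
\end{enumerate}

\subsection{Relation to Prior Work}

\subsubsection{Deep Inverse Prior}
The analysis of \cite{bqf} was extended to general losses and nonlinear operators in \cite{bfq1}, to gradient descent in \cite{bfq2}, and to inertial dynamics in \cite{bfq3}. These papers also allow both layers to be trained. For the squared loss, their widths then scale as $n^3+nm^2$, and the factor in front of $n^3$ in \cite{bfq1,bfq2} is at least of order $\kappa(\Av)^4$. Two-layer convolutional ReLU generators, which form a different model, are treated in \cite{heckel,jahn}. The width in \cite{jahn} avoids the smallest singular value of $\Av$, but grows as a high power of the inverse noise level. We know of no earlier width bound for \eqref{eq:two} that comes with a matching lower bound.

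\subsubsection{Theory of Overparametrized Networks}
The usual argument bounds the length of the trajectory in order to keep it in a ball where the Jacobian is nearly constant \cite{chizat,oymak,liu}. This is where $\kappa(\Av)$ enters \eqref{eq:old}. Gupta, Balakrishnan and Ramdas \cite{gupta} showed that for convex quadratics the length grows only like $\sqrt{\log\kappa}$. Our first claim rests on a nonlinear and noisy counterpart of their estimate. For \eqref{eq:two} we use instead the known fact that a coordinatewise reparametrization turns a gradient flow into a mirror flow \cite{amid,li}. For deep networks, we treat the large coordinates of the backpropagated vectors separately, in the spirit of \cite{allenzhu}, and we use Gaussian conditioning as in \cite{bayati}.

\subsubsection{Iterative Regularization and Random Feasibility}
That the error decreases as long as the residual exceeds the noise level is a classical principle, both for Landweber iterations \cite{hanke} and for Bregman flows \cite{burger}. We use it to remove the noise from the width. Lower bounds on empirical quadratic forms by truncation are also standard, see \cite{km}. Our threshold is computed with Gordon's comparison theorem \cite{gordon,toh}, a method applied to feasibility problems by Stojnic \cite{stojnic}.

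\section{DIP Guarantees}

\subsection{Notations}
We write $\norm\cdot$ for the Euclidean and the operator norms. Parameters $\tv$ are always measured in the Euclidean (Frobenius) norm. The $i$-th column of $\Vv$ is $\Vv_i$, the entrywise product is $\odot$, and $Z\sim\mathcal N(0,1)$. We set $\Cd^2=\E[\phi'(Z)^2]$.

Let $S=\mathrm{Im}(\Av^\top)$, so that $r=\dim S$ and $\Pv$ projects on $S$. Let $\sA$ be the smallest nonzero singular value of $\Av$, and $\kappa(\Av)=\norm\Av/\sA$. We put $\xv(t)=\gv(\uv,\tv(t))$, $\yv(t)=\Av\xv(t)$ and $\yb=\Av\xb$. With $\J$ the Jacobian of $\gv(\uv,\cdot)$, define
\begin{gather*}
\sigma(\tv)=\min_{\wv\in S,\ \norm\wv=1}\norm{\J(\tv)^\top\wv},\qquad \sigma_0=\sigma(\tv_0),\\
\Delta=\norm{\Pv(\xv(0)-\xb)},\qquad
\kappa_0=\frac{\norm{\yv(0)-\yb}}{\sA\Delta}\in[1,\kappa(\Av)],
\end{gather*}
with $\kappa_0=1$ if $\Delta=0$. The letters $c,C,C_1$ denote positive constants, and $c,C$ may change from line to line. They depend only on the activation, and also on $L$ or $\delta$ in statements where these appear.

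\subsection{Main Results}

\paragraph{\textbf{Standing Assumptions}}
The data $\Av,\xb,\epsilon$ are deterministic. The networks \eqref{eq:two} and \eqref{eq:deep} satisfy the following at initialization.
\begin{mdframed}
\begin{enumerate}[label=\textbf{A-\arabic*.},ref=A-\arabic*,leftmargin=3em]
\item $\uv$ is a unit vector, fixed or independent of the weights.
\item The hidden weights are iid $\mathcal N(0,1)$ and independent of $\Vv$.
\item\label{a:V} The columns of $\Vv$ are iid and centered, with identity covariance. For some $K\ge1$, all unit vectors $\wv$ and all integers $j\ge2$,
\[
\E|\ip{\Vv_1}{\wv}|^j\le j^{j/2}K^{j-2}.
\]
\item $\phi$ is $C^1$ and not constant, $|\phi'|\le B$, and $\phi'$ is $B$-Lipschitz.
\end{enumerate}
\end{mdframed}
Columns with $D$-bounded entries satisfy the moment bound with $K=D\sqrt n$, because $|\ip{\Vv_1}\wv|\le D\sqrt n$. This is the setting of \cite{bqf}, where centering is implicit. If the entries are moreover independent, Hoeffding's inequality gives $\E|\ip{\Vv_1}\wv|^j\le2D^jj^{j/2}$, so that $K=2D^3$ works. Gaussian entries have $K=1$.

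\paragraph{\textbf{Well-posedness}}
We always suppose that $\J$ is locally Lipschitz, which holds for \eqref{eq:two} and \eqref{eq:deep}. Then \eqref{eq:flow} has a unique maximal solution. It is global, since $\norm{\tv(t)-\tv_0}^2\le t\int_0^t\norm{\dot\tv}^2\le t\,\mathcal L(\tv_0)$.

\medskip
We say that the flow \emph{reaches the noise level at rate $\gamma$} if, for every $\epsilon\in\mathrm{Im}(\Av)$,
\begin{equation}\label{eq:rate}
\norm{\yv(t)-\yv}\le\max\Big\{\norm\epsilon,\ \norm{\yv(0)-\yv}\,\eu^{-\gamma\sA^2t/m}\Big\}\qquad\text{for all }t\ge0 .
\end{equation}
For $\epsilon=0$ this is exponential convergence to zero loss. For $\epsilon\ne0$ it gives the prediction bound of \cite{bqf}:
\[
\norm{\yv(t)-\yb}\le2\norm\epsilon\qquad\text{for all}\qquad t\ge\frac{m}{\gamma\sA^2}\log\frac{\norm{\yv(0)-\yv}}{\norm\epsilon}.
\]

\begin{theorem}\label{thm:main}
\begin{enumerate}[label=(\roman*)]
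\item Take any network and any $\tv_0$ with $\sigma_0>0$. If
\begin{equation}\label{eq:cond}
\omega:=\sup_{\norm{\tv-\tv_0}\le3\Delta/\sigma_0}\norm{\Pv(\J(\tv)-\J(\tv_0))}\le\frac{\sigma_0}{28\sqrt{1+\log\kappa_0}},
\end{equation}
then the flow reaches the noise level at rate $\sigma_0^2/4$.

\item Take the two-layer network \eqref{eq:two} with
\begin{equation}\label{eq:width}
k\ge C_1K^2\big(r+\norm{\Pv\xb}^2\big).
\end{equation}
With probability at least $1-2\eu^{-ck/K^2}$, the flow reaches the noise level at rate $\Cd^2/16$.

\item Take the network \eqref{eq:deep} with all layers trained. Put $M=K^2(1+\log\kappa(\Av))$ and suppose that
\[
k\ge C_1M\log(\eu M)\big(r+\norm{\Pv\xb}^2\big).
\]
With probability at least $1-C\eu^{-ck/(M\log(\eu M))}$, the flow reaches the noise level at rate $c$.
\end{enumerate}
\end{theorem}

The next result shows that claim (ii) is sharp. For the network \eqref{eq:two}, let $z_i(t)=(\Wv(t)\uv)_i$. Let $U_i$ be the connected component of $\{\phi'\ne0\}$ that contains $z_i(0)$, or $U_i=\{z_i(0)\}$ if $\phi'(z_i(0))=0$. Define the convex set
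\[
\mathcal Z=\big\{\Vv\hv/\sqrt k:\ h_i\in\phi(U_i)\text{ for all }i\big\}.
\]

\begin{theorem}\label{thm:sharp}
Consider the two-layer network \eqref{eq:two}.
\begin{enumerate}[label=(\roman*)]
\item For every $k$, $\Vv$ and $\Wv(0)$, we have $\norm{\yv(t)-\yv}\to\mathrm{dist}(\yv,\Av\mathcal Z)$. If $\yv\in\Av\mathcal Z$, the convergence is exponential.

\item If $k<r$, then for Lebesgue-almost every $\xb$ we have $\inf_{\Wv}\norm{\Av\gv(\uv,\Wv)-\yb}>0$ almost surely. For any $k$, if $\phi$ is bounded, $\Pv\xb\neq0$ and $\norm\epsilon\le\sA\norm{\Pv\xb}/4$, then
\begin{equation}\label{eq:lower}
\PP\Big(\inf_{t\ge0}\norm{\yv(t)-\yb}\le2\norm\epsilon\Big)\le\frac{2\norm\phi_\infty\sqrt k}{\norm{\Pv\xb}}.
\end{equation}
If moreover $n$ is a power of two, $\Av=\mathbf I$ and $\xb=(1,\dots,1)$, there is a law on $\{\pm1\}^n$ obeying \ref{a:V} for which this probability is at most $2\norm\phi_\infty\sqrt k/n$.

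\item Let $\Vv$ have iid $\mathcal N(0,1)$ entries. Let $\phi$ be bounded with $\phi'$ nowhere zero, and let $\Pi$ be the projection on the closure of the interval $\phi(\R)$. Put
\[
k^\star=\inf_{\beta>0}\frac{r\,\E[\Pi(\beta Z)^2]+\norm{\Av^\dagger\yv}^2}{\big(\E[Z\,\Pi(\beta Z)]\big)^2}.
\]
Let $\delta\in(0,1)$ and suppose that $\norm{\Av^\dagger\yv}^2\ge\delta r$. With probability at least $1-C\eu^{-ck}$, the loss tends to zero exponentially if $k\ge(1+\delta)k^\star$, and has a positive limit if $k\le(1-\delta)k^\star$.
\end{enumerate}
\end{theorem}

We comment on these statements before proving them.
\begin{enumerate}[label=$\bullet$]
\item If $\J$ is globally Lipschitz, then \eqref{eq:cond} follows from
\[
\Delta\sqrt{1+\log\kappa_0}\le\frac{\sigma_0^2}{84\,\mathrm{Lip}(\J)} .
\]
For $\epsilon=0$, the condition of \cite{bqf} reads $\Delta\kappa_0<\sigma_{\min}(\J(\tv_0))^2/(4\,\mathrm{Lip}(\J))$. Up to a numerical constant, $\kappa_0$ has thus become $\sqrt{1+\log\kappa_0}$, and the Jacobian only matters on $S$. For noisy data, the same comparison holds after replacing $(\xb,\epsilon)$ by $(\Av^\dagger\yv,0)$.

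\item Let $\phi$ be bounded. When $K=O(1)$, Theorem~\ref{thm:sharp}(ii) shows that both terms in \eqref{eq:width} are necessary for \eqref{eq:rate}. Under the hypotheses of \cite{bqf} and for bounded signals, \eqref{eq:width} is at most of order $n^2$, and the last example in Theorem~\ref{thm:sharp}(ii) needs this many neurons. So the factor $n^2$ in \eqref{eq:old} is due to the dependence allowed inside a column of $\Vv$, while $\kappa(\Av)$, $d$ and $m$ can all be dropped.

\item For the sigmoid, $0\le\Pi\le1$, so $(\E[Z\Pi(\beta Z)])^2\le\min\{\frac12\E[\Pi(\beta Z)^2],\frac1{2\pi}\}$. Together with the limit $\beta\to\infty$, this gives
\[
2r+2\pi\norm{\Av^\dagger\yv}^2\le k^\star\le\pi r+2\pi\norm{\Av^\dagger\yv}^2 .
\]

\item In ill-conditioned problems, $\norm{\Av^\dagger\yv}$ can be much larger than $\norm{\Pv\xb}$. There is then a wide range of widths at which the network reaches the noise level but cannot fit the noise. A proof that goes through convergence to zero loss, as in \cite{bqf,bfq1,bfq2,bfq3}, cannot cover this range.
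\end{enumerate}

\section{Proof}
We first prove the two theorems, and then the lemmas on which they rely.

Fix $\epsilon$. Let $\ev=\yv(t)-\yv$, $v=\norm\ev-\norm\epsilon$ and $\tau=\inf\{t\geq0:v(t)\le0\}\in[0,\infty]$. Since $\dot\tv=-\frac1m\J^\top\Av^\top\ev$, with $\Av^\top\ev\in S$ and $\ev\in\mathrm{Im}(\Av)$, we have
\begin{equation}\label{eq:basic}
\ddt\frac{\norm\ev^2}{2m}=-\norm{\dot\tv}^2,\qquad
\norm{\dot\tv}\ge\frac{\sigma(\tv)}m\norm{\Av^\top\ev}\ge\frac{\sigma(\tv)\sA}m\norm\ev .
\end{equation}
In particular $\norm\ev$ is nonincreasing, so $\norm\ev\le\norm\epsilon$ after time $\tau$. By Gronwall's lemma, \eqref{eq:rate} therefore follows from
\begin{equation}\label{eq:goal}
\sigma(\tv(t))^2\ge\gamma\qquad\text{for all }t<\tau .
\end{equation}
We will also use that, for $t<\tau$,
\begin{equation}\label{eq:mono}
\ip{\Av^\top\ev}{\xv(t)-\xb}=\ip{\ev}{\ev+\epsilon}\ge\norm\ev\,v>0 .
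\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{(i)}
If $\Delta=0$ then $\tau=0$, so assume that $\rho:=\Delta/\sigma_0>0$. On the closed ball $\mathbb B$ of center $\tv_0$ and radius $3\rho$, we have $\sigma(\tv)\ge\sigma_0-\omega\ge\sigma_0/2$. Let $t<\tau$ be such that $\tv([0,t])\subset\mathbb B$. We show that $\tv(t)$ is then interior to $\mathbb B$. By continuity, the trajectory cannot leave $\mathbb B$ before $\tau$, which gives \eqref{eq:goal}.

We start with the length of the trajectory. Put $N=\frac1m\int_0^t\norm\ev v$. By \eqref{eq:basic}, $\norm{\dot\tv}^2=-\norm\ev\dot v/m$. Moreover $v(0)\le\norm{\yv(0)-\yb}=\kappa_0\sA\Delta$. Let $t_1$ be the first time in $[0,t]$ at which $v\le\sA\Delta$, with $t_1=t$ if there is none. The Cauchy--Schwarz inequality gives
\[
\int_0^{t_1}\norm{\dot\tv}\le\Big(\int_0^{t_1}\frac{\norm\ev v}m\Big)^{1/2}\Big(\int_0^{t_1}\frac{-\dot v}{v}\Big)^{1/2}\le\sqrt{N\log\kappa_0}.
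\]
Dividing $\norm{\dot\tv}^2$ by the lower bound in \eqref{eq:basic} gives $\norm{\dot\tv}\le-2\dot v/(\sigma_0\sA)$. We integrate this over $[t_1,t]$ and obtain
\begin{equation}\label{eq:length}
\int_0^t\norm{\dot\tv}\le\sqrt{N\log\kappa_0}+2\rho .
\end{equation}

Next, $\Pv\J(\tv_0)$ maps onto $S$ with smallest singular value $\sigma_0$. Hence there is $\tv^*$ with $\norm{\tv^*-\tv_0}\le\rho$ and $\Pv\J(\tv_0)(\tv^*-\tv_0)=\Pv(\xb-\xv(0))$. For $\tv\in\mathbb B$ and $\xv=\gv(\uv,\tv)$,
\begin{multline*}
\Pv\J(\tv)(\tv-\tv^*)-\Pv(\xv-\xb)\\
=\Pv\big(\J(\tv)-\J(\tv_0)\big)(\tv-\tv^*)-\Pv\big(\xv-\xv(0)-\J(\tv_0)(\tv-\tv_0)\big),
\end{multline*}
and this vector has norm at most $4\omega\rho+3\omega\rho$. With $\eta=14\omega/\sigma_0$, \eqref{eq:mono} and \eqref{eq:basic} yield
\[
\ddt\frac{\norm{\tv-\tv^*}^2}2\le-\frac{\norm\ev v}m+7\omega\rho\frac{\norm{\Av^\top\ev}}m\le-\frac{\norm\ev v}m+\eta\rho\norm{\dot\tv}.
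\]
We integrate, insert \eqref{eq:length}, and maximize over $N\ge0$:
\[
\norm{\tv(t)-\tv^*}^2\le\rho^2-2N+2\eta\rho\sqrt{N\log\kappa_0}+4\eta\rho^2\le\rho^2\Big(1+\frac{\eta^2\log\kappa_0}2+4\eta\Big).
\]
Condition \eqref{eq:cond} says that $\eta^2(1+\log\kappa_0)\le1/4$. Thus $\norm{\tv(t)-\tv^*}<2\rho$, and so $\norm{\tv(t)-\tv_0}<3\rho$.

\medskip\noindent\textbf{(ii)}
Let $\zeta_i:\R\to\R$ solve $\zeta_i'=\phi'(\zeta_i)$ with $\zeta_i(0)=z_i(0)$, and put $\psi_i=\phi\circ\zeta_i$. For $\lv\in S$, define
\[
\alpha_i(\lv)=\frac{\ip{\Vv_i}{\lv}}{\sqrt k},\qquad
F(\lv)=\sum_{i=1}^k\int_0^{\alpha_i(\lv)}\psi_i(a)\,\mathrm da-\ip\lv\xb .
\]
The function $F$ does not depend on $\epsilon$. Let $\lv(t)=-\frac1m\int_0^t\Av^\top\ev\in S$. Lemma~\ref{lem:mirror} shows that $z_i(t)=\zeta_i(\alpha_i(\lv(t)))$ and $\psi_i'=\phi'(\zeta_i)^2$. Hence $\nabla F(\lv(t))=\Pv(\xv(t)-\xb)$ and, for $\wv\in S$,
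\begin{equation}\label{eq:hess}
\ip{\wv}{\nabla^2F(\lv(t))\wv}=\frac1k\sum_{i=1}^k\phi'(z_i(t))^2\ip{\Vv_i}\wv^2=\norm{\J(\tv(t))^\top\wv}^2 .
\end{equation}

Let $\gamma=\Cd^2/16$ and $R=\sqrt k/(16BK)$. By Lemma~\ref{lem:curv}, $\nabla^2F\succeq\gamma\mathbf I$ on the ball of $S$ of center $0$ and radius $R$, with probability at least $1-\eu^{-ck/K^2}$. Apply Lemma~\ref{lem:init} with $s=c_0k/K^2$, where $c_0\le1$ and $C_1\ge1/c_0$. With probability at least $1-\eu^{-s}$,
\[
\Delta\le\norm{\Pv\xb}+C\sqrt s\le\big(C_1^{-1/2}+C\sqrt{c_0}\big)\frac{\sqrt k}K<\frac{\gamma R}2,
\]
provided that $c_0$ is small and $C_1$ is large. On these two events, every $\lv\in S$ of norm $R$ satisfies $F(\lv)\ge-\Delta R+\gamma R^2/2>0$.

On the other hand, $F(\lv(0))=0$, and \eqref{eq:mono} gives
\[
\ddt F(\lv(t))=-\frac1m\ip{\Av^\top\ev}{\xv(t)-\xb}\le0\qquad\text{for }t<\tau .
\]
So $\norm{\lv(t)}<R$ for all $t<\tau$, and \eqref{eq:goal} follows from \eqref{eq:hess}.

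\medskip\noindent\textbf{(iii)}
Let $s=\lfloor c_0k/(M\log(\eu M))\rfloor$, with $c_0\le1$ and $C_1\ge2/c_0$. Then $r+\norm{\Pv\xb}^2\le s\le k/K^2$. By Lemma~\ref{lem:deep}, with probability at least $1-C\eu^{-cs}$ we have $\sigma_0\ge c$ and
\[
\omega^2(1+\log\kappa_0)\le CM\,\frac sk\log\frac{\eu k}s\le Cc_0\Big(2+\log\frac1{c_0}\Big).
\]
The last step uses that $a\mapsto a\log(\eu/a)$ increases on $(0,1]$. The constants $c,C$ do not depend on $c_0$. Hence \eqref{eq:cond} holds for $c_0$ small enough, and claim (i) applies. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

\noindent\textbf{(i)}
By Lemma~\ref{lem:mirror}, $\xv(t)\in\mathcal Z$, so $\norm{\ev}\ge\mathrm{dist}(\yv,\Av\mathcal Z)$. By the same lemma, every $\xv^*\in\mathcal Z$ can be written as $k^{-1/2}\sum_i\psi_i(\alpha_i^*)\Vv_i$. Put $\ev^*=\Av\xv^*-\yv$ and
\[
\mathcal E(t)=\sum_{i=1}^k\int_{\alpha_i^*}^{\alpha_i(\lv(t))}\big(\psi_i(a)-\psi_i(\alpha_i^*)\big)\,\mathrm da .
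\]
Each term is nonnegative because $\psi_i$ is nondecreasing. Moreover
\[
\dot{\mathcal E}=\ip{\xv(t)-\xv^*}{\dot\lv}=-\frac1m\ip{\ev-\ev^*}\ev\le\frac{\norm{\ev^*}^2-\norm\ev^2}{2m}.
\]
As $\norm\ev$ is nonincreasing, $\norm{\ev(t)}^2\le\norm{\ev^*}^2+2m\mathcal E(0)/t$. Letting $t\to\infty$ and minimizing over $\xv^*$ identifies the limit.

Suppose now that $\ev^*=0$, so that $\mathcal E$ is nonincreasing. Call $i$ active if $\phi'(z_i(0))\ne0$. For such $i$ we have $\psi_i'>0$, so the $i$-th term of $\mathcal E$ is coercive in $\alpha_i$. Hence $\alpha_i(\lv(t))$ is bounded and $\inf_t\phi'(z_i(t))^2>0$. For the other indices $\psi_i$ is constant, so $\ev=\Av(\xv(t)-\xv^*)$ lies in the span of the active vectors $\Av\Vv_i$. It follows that
\[
\norm{\dot\tv}^2=\frac1{m^2k}\sum_i\phi'(z_i(t))^2\ip{\Av\Vv_i}\ev^2\ge\mu\norm\ev^2
\]
for some $\mu>0$ independent of $t$. We conclude with \eqref{eq:basic}.

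\medskip\noindent\textbf{(ii)}
If $k<r$, then for each $\Vv$ the set $\{\xb:\Av\xb\in\mathrm{Im}(\Av\Vv)\}$ is a proper subspace of $\R^n$. The first assertion follows from Fubini's theorem.

Next, let $\wv=\Pv\xb/\norm{\Pv\xb}$. Since $\norm{\Pv(\xv(t)-\xb)}\le\norm{\yv(t)-\yb}/\sA$, the event in \eqref{eq:lower} implies
\[
\frac{\norm{\Pv\xb}}2\le\sup_t\,\ip{\xv(t)}\wv\le\frac{\norm\phi_\infty}{\sqrt k}\sum_{i=1}^k|\ip{\Vv_i}\wv| .
\]
By Markov's inequality, its probability is at most $2\norm\phi_\infty\sqrt k\,\E|\ip{\Vv_1}\wv|/\norm{\Pv\xb}$. As $\E|\ip{\Vv_1}\wv|\le1$, we get \eqref{eq:lower}.

Finally, take a Hadamard matrix of order $n$ whose first column is $(1,\dots,1)$. Let $\Vv_1$ be a uniformly chosen column, multiplied by an independent random sign. This vector is centered with identity covariance. Here $\E|\ip{\Vv_1}\wv|=n^{-1/2}$ and $\norm{\Pv\xb}=\sqrt n$, which gives the last assertion.

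\medskip\noindent\textbf{(iii)}
Let $\xv^\dagger=\Av^\dagger\yv$ and $\chi=\norm{\xv^\dagger}$. Identify $S$ with $\R^r$ through an orthonormal basis whose first vector is $\xv^\dagger/\chi$. Then $\Gv=\Pv\Vv$ is a standard Gaussian $r\times k$ matrix. Let $\mathcal H$ be the closure of the open cube $\phi(\R)^k$, and put
\[
\Phi_+=\min_{\norm\wv=1}\max_{\hv\in\mathcal H}\ip\wv{\Gv\hv-\sqrt k\xv^\dagger},\qquad
\Phi_-=\min_{\hv\in\mathcal H}\max_{\norm\wv=1}\ip\wv{\Gv\hv-\sqrt k\xv^\dagger}.
\]
If $\Phi_+>0$, then $\sqrt k\xv^\dagger$ is interior to $\Gv\mathcal H$. Linear maps commute with relative interiors of convex sets, so $\yv\in\Av\mathcal Z$. If $\Phi_->0$, then $\mathrm{dist}(\yv,\Av\mathcal Z)>0$. By claim (i), it remains to bound $\PP(\Phi_\pm\le0)$.

We use Gordon's theorem in the following form \cite[Theorem~3]{toh}. Let the matrix $\Gv$ and the vectors $\nv,\nv'$ have iid $\mathcal N(0,1)$ entries. Let $\av$ and $\bv$ range over compact sets, and let $f$ be continuous. Then for every $t\in\R$,
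\begin{multline*}
\PP\Big(\min_\av\max_\bv\big\{\ip\bv{\Gv\av}+f(\av,\bv)\big\}<t\Big)\\
\le2\,\PP\Big(\min_\av\max_\bv\big\{\norm\bv\ip\nv\av+\norm\av\ip{\nv'}\bv+f(\av,\bv)\big\}\le t\Big).
\end{multline*}
We apply it to $\Gv^\top$ for $\Phi_+$ and to $\Gv$ for $\Phi_-$. In both cases the auxiliary objective is $\ip\nv\hv+\ip\wv{\norm\hv\nv'-\sqrt k\xv^\dagger}$, with $\nv\in\R^k$ and $\nv'\in\R^r$. Let
\[
\Xi=\max_{\hv\in\mathcal H}\Big\{\ip\nv\hv-\big\lVert\norm\hv\nv'-\sqrt k\xv^\dagger\big\rVert\Big\}.
\]
The auxiliary value for $\Phi_+$ is at least $\Xi$, since $\min\max\ge\max\min$. The one for $\Phi_-$ has the law of $-\Xi$, by symmetry of $\nv$. Letting $t\downarrow0$, we obtain
\begin{equation}\label{eq:gordon}
\PP(\Phi_+\le0)\le2\,\PP(\Xi\le0),\qquad \PP(\Phi_-\le0)\le2\,\PP(\Xi\ge0).
\end{equation}

Put $a_\beta=\E[Z\Pi(\beta Z)]>0$ and $k_\beta=(r\E[\Pi(\beta Z)^2]+\chi^2)/a_\beta^2$, so that $k^\star=\inf_\beta k_\beta$. By Lemma~\ref{lem:aux}, $\Xi/k$ concentrates around
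\[
Q=\sup_{\beta>0}a_\beta\Big(1-\sqrt{k_\beta/k}\Big).
\]
We have $a_\beta\sqrt{k_\beta}\ge\chi$ and $a_\beta\le\norm\phi_\infty$, so $k^\star>0$. Since $r\le\chi^2/\delta$, we also have $k^\star\le k_1\le C\chi^2$.

If $k\ge(1+\delta)k^\star$, choose $\beta$ with $k_\beta\le(1+\delta/2)k^\star$. Then $a_\beta\ge c$, and hence $Q\ge c$. If $k\le(1-\delta)k^\star$, then for every $\beta$,
\[
a_\beta\Big(\sqrt{k_\beta/k}-1\Big)\ge\frac\chi{\sqrt k}\Big(1-\sqrt{k/k_\beta}\Big)\ge\frac{\chi}{\sqrt{k^\star}}\big(1-\sqrt{1-\delta}\big)\ge c,
\]
and hence $Q\le-c$. In both cases, Lemma~\ref{lem:aux} and \eqref{eq:gordon} give the claim. \qed

\subsection{Intermediate Lemmas}

We use the following standard facts \cite{blm,vershynin}.
\begin{enumerate}[label=$\bullet$]
\item The unit sphere of a space of dimension at most $r$ has a $\frac12$-net with at most $5^r$ points. The supremum of a seminorm or of a linear form on the sphere is at most twice its maximum on the net.
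\item An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $\eu^{-t^2/(2\ell^2)}$. A standard Gaussian $k\times k$ matrix, or vector of $\R^k$, has norm at most $3\sqrt k$ with probability at least $1-\eu^{-k/2}$.
\item (Bernstein) If $Y_1,\dots,Y_k$ are iid and centered with $\E|Y_1|^j\le\frac{j!}2\nu b^{j-2}$ for all $j\ge2$, then $\sum_iY_i\le\sqrt{2k\nu t}+bt$ with probability at least $1-\eu^{-t}$.
\item (Bousquet) Let $Y$ be the largest absolute deviation between the empirical mean of $k$ iid samples and the true mean, over a separable class of $[0,b]$-valued functions of variance at most $\nu$. Then $Y\le2\E Y+\sqrt{2\nu t/k}+4bt/(3k)$ with probability at least $1-\eu^{-t}$.
\end{enumerate}

\begin{lemma}[Dynamics of the neurons]\label{lem:mirror}
For the network \eqref{eq:two}, we have $z_i(t)=\zeta_i(\alpha_i(\lv(t)))$ and $\zeta_i(\R)=U_i$. Moreover, for all $a\in\R$,
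\[
\psi_i'(a)=\phi'(\zeta_i(a))^2\ge\eu^{-2B|a|}\psi_i'(0).
\]
\end{lemma}

\begin{proof}
As $\phi'$ is Lipschitz, $\zeta_i$ is defined on $\R$. An orbit of a scalar autonomous equation is either an equilibrium or a full component of the complement of the equilibria, so $\zeta_i(\R)=U_i$. Since $\norm\uv=1$, the flow \eqref{eq:flow} gives
\[
\dot z_i=-\frac{\phi'(z_i)}{m\sqrt k}\ip{\Vv_i}{\Av^\top\ev}=\phi'(z_i)\,\ddt\alpha_i(\lv(t)).
\]
The function $t\mapsto\zeta_i(\alpha_i(\lv(t)))$ solves the same scalar equation with the same initial value, so the two coincide. Finally, $f=\phi'\circ\zeta_i$ is Lipschitz, with $|f'|\le B|\zeta_i'|=B|f|$ almost everywhere. Since $\psi_i'=f^2$, Gronwall's lemma gives the lower bound. \qed
\end{proof}

\begin{lemma}[Curvature of the dual potential]\label{lem:curv}
If $k\ge CK^2r$, then with probability at least $1-\eu^{-ck/K^2}$ we have $\nabla^2F(\lv)\succeq\frac1{16}\Cd^2\mathbf I$ for all $\lv\in S$ with $\norm\lv\le\sqrt k/(16BK)$.
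\end{lemma}

\begin{proof}
Let $T(a)=\min\{a^2,16K^2\}$, and put
\[
f(\wv)=\frac1k\sum_{i=1}^k\psi_i'(0)\,T(\ip{\Vv_i}\wv),\qquad
Y=\sup_{\wv\in S,\ \norm\wv\le1}|f(\wv)-\E f(\wv)| .
\]
The weights $\psi_i'(0)=\phi'(z_i(0))^2\in[0,B^2]$ are iid with mean $\Cd^2>0$, and are independent of $\Vv$. We have $a^2-a^4/(64K^2)\le T(a)\le a^2$. By \ref{a:V} with $j=4$,
\[
\E f(\wv)\ge\tfrac34\Cd^2\ \text{ if }\norm\wv=1,\qquad \E f(\wv')\le\tfrac14\Cd^2\ \text{ if }\norm{\wv'}\le\tfrac12 .
\]

Take a unit vector $\wv\in S$ and $\lv$ as in the statement. Let $\wv'=8BK\lv/\sqrt k$, which has norm at most $1/2$. For every $i$,
\[
\psi_i'(\alpha_i(\lv))\ip{\Vv_i}\wv^2\ge\eu^{-1}\psi_i'(0)\big(T(\ip{\Vv_i}\wv)-T(\ip{\Vv_i}{\wv'})\big).
\]
Indeed, if $|\alpha_i(\lv)|\le1/(2B)$, this follows from Lemma~\ref{lem:mirror}. Otherwise $|\ip{\Vv_i}{\wv'}|>4K$, and the right-hand side is nonpositive. Averaging over $i$ gives
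\[
\ip\wv{\nabla^2F(\lv)\wv}\ge\eu^{-1}\big(f(\wv)-f(\wv')\big)\ge\eu^{-1}\big(\Cd^2/2-2Y\big).
\]
It is therefore enough to show that $Y\le\Cd^2/8$.

The functions $\psi_i'(0)T$ vanish at $0$ and are $8B^2K$-Lipschitz. Symmetrization and the contraction principle \cite[Theorem~4.12]{lt} each cost a factor $2$. With independent random signs $\varsigma_i$, they give
\[
\E Y\le\frac{32B^2K}k\,\E\Big\lVert\sum_{i=1}^k\varsigma_i\Pv\Vv_i\Big\rVert\le32B^2K\sqrt{\frac rk}.
\]
Bousquet's inequality applies with $b=16B^2K^2$ and $\nu=16B^4K^2$. We conclude by taking $t=ck/K^2$, with $c$ small and $C$ large. \qed
\end{proof}

\begin{lemma}[Size of the initial output]\label{lem:init}
Let $q>0$, and let $\hv\in\R^k$ be independent of $\Vv$, with iid entries distributed as $\phi(qZ)$. If $r\le s\le k/K^2$, then $\norm{\Pv\Vv\hv}\le C(1+q)\sqrt{ks}$ with probability at least $1-\eu^{-s}$.
\end{lemma}

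\begin{proof}
Let $a=|\phi(0)|+Bq$, so that $\E|h_i|^j\le a^jj^{j/2}$. For a unit vector $\wv\in S$, the variables $Y_i=h_i\ip{\Vv_i}\wv$ are iid and centered, and
\[
\E|Y_i|^j\le a^jj^jK^{j-2}\le j!\,(\eu a)^jK^{j-2}.
\]
Bernstein's inequality with $t=3s$ gives $\sum_iY_i\le Ca(\sqrt{ks}+Ks)\le2Ca\sqrt{ks}$, with probability at least $1-\eu^{-3s}$. We take a union bound over a net, using $5^r\le\eu^{2s}$. \qed
\end{proof}

For an integer $s\le k$, let $\norm\bv_{[s]}$ be the Euclidean norm of the $s$ entries of $\bv\in\R^k$ that are largest in absolute value. This is a norm. We write $\bar s=s\log(\eu k/s)\ge s$.

\begin{lemma}[Largest coordinates]\label{lem:top}
Let $\Xv$ have $k$ columns obeying \ref{a:V}. Let $E$ be a fixed subspace of dimension at most $r$, and let $s$ be an integer with $r\le s\le k/K^2$. With probability at least $1-2\eu^{-s}$, all $\wv\in E$ satisfy
\[
\norm{\Xv^\top\wv}\le C\sqrt k\,\norm\wv,\qquad \norm{\Xv^\top\wv}_{[s]}\le CK\sqrt{\bar s}\,\norm\wv .
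\]
\end{lemma}

\begin{proof}
Let $\norm\wv=1$. Expanding the exponential and using $(2j)^j\le(2\eu)^jj!$, we get $\E\exp\big(\ip{\Xv_1}\wv^2/(4\eu K^2)\big)\le1+K^{-2}$. Hence, for every set $I$ of indices,
\[
\PP\Big(\sum_{i\in I}\ip{\Xv_i}\wv^2>4\eu\big(|I|+K^2t\big)\Big)\le\eu^{-t}.
\]
For the first bound, take $|I|=k$, $t=3s$, and a union bound over a net. For the second, take $t=4\bar s$, and a union bound over the net and the $\binom ks\le\eu^{\bar s}$ sets of size $s$. \qed
\end{proof}

\begin{lemma}[Stability of the Jacobian]\label{lem:deep}
Consider the network \eqref{eq:deep} and an integer $s$ with $r+\norm{\Pv\xb}^2\le s\le k/K^2$. With probability at least $1-C\eu^{-cs}$, we have $\sigma_0\ge c$ and $\omega\le CK\sqrt{\bar s/k}$.
\end{lemma}

\begin{proof}
Put $\eta=K\sqrt{\bar s/k}$. For $\wv\in S$, define the backpropagated vectors
\[
\bv_L=\frac{\Vv^\top\wv}{\sqrt k},\qquad \av_l=\phi'(\zv_l)\odot\bv_l,\qquad \bv_{l-1}=\frac{\Wv_l^\top\av_l}{\sqrt k}\quad(l\ge2).
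\]
They are linear in $\wv$. The blocks of $\J^\top\wv$ corresponding to $\Vv$ and to $\Wv_l$ are
\begin{equation}\label{eq:blocks}
\wv\hv_L^\top/\sqrt k\qquad\text{and}\qquad\av_l\hv_{l-1}^\top/\sqrt k .
\end{equation}
Below, unprimed quantities are evaluated at $\tv_0$, and all bounds are uniform over unit vectors $\wv\in S$. We intersect $O(L)$ events, each of which fails with probability at most $C\eu^{-cs}$.

\smallskip\noindent\emph{Forward pass.}
We claim that, for $1\le l\le L$,
\begin{equation}\label{eq:fwd}
c\sqrt k\le\norm{\hv_l}\le C\sqrt k,\qquad \norm{\hv_l}_{[s]}\le C\sqrt{\bar s}.
\end{equation}
We argue by induction, starting from $\norm{\hv_0}=\sqrt k$. Given the previous layers, the entries of $\zv_l$ are iid $\mathcal N(0,q^2)$ with $q=\norm{\hv_{l-1}}/\sqrt k\in[c,C]$. The upper bounds follow from $|\phi(a)|\le|\phi(0)|+B|a|$ and Lemma~\ref{lem:top}, applied to $\Wv_l^\top$ and $E=\R\hv_{l-1}$ with $K=1$. The lower bound follows from Hoeffding's inequality for the variables $\min\{\phi(qZ)^2,1\}$, whose mean is a positive continuous function of $q>0$.

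The first block in \eqref{eq:blocks} now gives $\sigma_0\ge c$. Lemma~\ref{lem:init}, applied given the first $L-1$ layers, gives $\Delta\le C\sqrt s$. So the ball in \eqref{eq:cond} has radius at most $C\sqrt s$.

\smallskip\noindent\emph{Backward pass.}
We have $\norm{\Wv_l}\le3\sqrt k$ for $l\ge2$. Lemma~\ref{lem:top} gives $\norm{\bv_L}\le C$, and hence $\norm{\av_l},\norm{\bv_l}\le C$ for all $l$. We claim that
\begin{equation}\label{eq:bwd}
\norm{\bv_l}_{[s]}\le C\eta\qquad(1\le l\le L).
\end{equation}
For $l=L$ this is Lemma~\ref{lem:top}. For $l<L$, let $\hat\hv=\hv_l/\norm{\hv_l}$, or any fixed unit vector if $\hv_l=0$. Take an independent standard Gaussian vector $\nv\in\R^k$, and put
\[
\widetilde\Wv=\Wv_{l+1}(\mathbf I-\hat\hv\hat\hv^\top)+\nv\hat\hv^\top .
\]
Condition on $\Vv$, on the $\Wv_j$ with $j\ne l+1$, and on $\Wv_{l+1}\hat\hv$. Then $\widetilde\Wv$ is a standard Gaussian matrix. The whole forward pass is fixed, and so is the subspace $E=\{\av_{l+1}(\wv):\wv\in S\}$, whose dimension is at most $r$. We have
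\[
\sqrt k\,\bv_l=\widetilde\Wv^\top\av_{l+1}+\ip{\Wv_{l+1}\hat\hv-\nv}{\av_{l+1}}\,\hat\hv .
\]
By Lemma~\ref{lem:top}, the first term has $[s]$-norm at most $C\sqrt{\bar s}$. In the second, the scalar product is at most $C\sqrt k$ in absolute value, and $\norm{\hat\hv}_{[s]}\le C\sqrt{\bar s/k}$ by \eqref{eq:fwd}. This proves \eqref{eq:bwd}.

\smallskip\noindent\emph{Perturbation.}
The rest is deterministic. Let primes refer to any $\tv'$ with $\norm{\tv'-\tv_0}\le C\sqrt s$. Then $\norm{\zv_1'-\zv_1}\le C\sqrt s$. For $l\ge2$, we have $\norm{\Wv_l'}\le C\sqrt k$ and
\[
\sqrt k\,(\zv_l'-\zv_l)=(\Wv_l'-\Wv_l)\hv_{l-1}+\Wv_l'(\hv_{l-1}'-\hv_{l-1}).
\]
By induction, $\norm{\zv_l'-\zv_l}$ and $\norm{\hv_l'-\hv_l}$ are at most $C\sqrt s$ for all $l$.

Outside its $s$ largest coordinates, the entries of $\bv_l$ are bounded by $\norm{\bv_l}_{[s]}/\sqrt s$. We use $|\phi'|\le B$ on the largest coordinates, and the Lipschitz continuity of $\phi'$ on the others. With \eqref{eq:bwd}, this gives
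\[
\norm{(\phi'(\zv_l')-\phi'(\zv_l))\odot\bv_l}\le2B\norm{\bv_l}_{[s]}+B\norm{\zv_l'-\zv_l}\frac{\norm{\bv_l}_{[s]}}{\sqrt s}\le C\eta .
\]
Since $\sqrt{s/k}\le\eta$, we obtain $\norm{\bv_L'-\bv_L}\le C\eta$ and
\[
\norm{\av_l'-\av_l}\le B\norm{\bv_l'-\bv_l}+C\eta,\qquad
\norm{\bv_{l-1}'-\bv_{l-1}}\le C\norm{\av_l'-\av_l}+C\eta .
\]
Downward induction gives $\norm{\av_l'-\av_l}\le C\eta$ for all $l$. Each block in \eqref{eq:blocks} thus changes by at most $C\eta$ in Frobenius norm, and therefore $\omega\le C\eta$. \qed
\end{proof}

\begin{lemma}[Value of the auxiliary problem]\label{lem:aux}
Let $\Xi$ and $Q$ be as in the proof of Theorem~\ref{thm:sharp}(iii). For every $\eta>0$, we have $\PP(|\Xi/k-Q|>\eta)\le C\eu^{-ck}$, where $c,C$ depend only on $\eta$ and $\phi$.
\end{lemma}

\begin{proof}
We first check that
\begin{equation}\label{eq:Q}
Q=\sup_H\Big\{\E[ZH]-\sqrt{(r\E[H^2]+\chi^2)/k}\Big\},
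\end{equation}
where $H$ ranges over all random variables with values in the closure of $\phi(\R)$. Write $-\sqrt a=\sup_{b>0}\{-a/(2b)-b/2\}$ and exchange the suprema. For fixed $b$, the pointwise maximizer is $H=\Pi(\beta Z)$ with $\beta=bk/r$. The supremum may thus be restricted to such $H$, and this is the definition of $Q$.

Let $b_\phi=\norm\phi_\infty$ and
\[
\Xi_0=\max_{\hv\in\mathcal H}\Big\{\ip\nv\hv-\sqrt{r\norm\hv^2+k\chi^2}\Big\}.
\]
Split $\nv'=(\xi_1',\nv_\perp')$ along $\xv^\dagger$. Since $\norm\hv\le b_\phi\sqrt k$ on $\mathcal H$, the triangle inequality gives
\[
|\Xi-\Xi_0|\le b_\phi\sqrt k\,\Gamma,\qquad \Gamma=|\xi_1'|+\big|\norm{\nv_\perp'}-\sqrt r\big| .
\]

Now fix $\nv$, and let $\mathcal W$ be the $1$-Wasserstein distance between the empirical law of its entries and $\mathcal N(0,1)$. Couple $Z$ with a uniform index $\iota\in\{1,\dots,k\}$ so that $\E|Z-\xi_\iota|=\mathcal W$. Given $\hv\in\mathcal H$, the choice $H=h_\iota$ in \eqref{eq:Q} shows that $\Xi_0/k\le Q+b_\phi\mathcal W$. Conversely, given $H=\Pi(\beta Z)$, the vector with entries $h_i=\E[H\mid\iota=i]$ lies in $\mathcal H$. It satisfies $\norm\hv^2/k\le\E[H^2]$ and $\ip\nv\hv/k=\E[\xi_\iota H]$, so $\Xi_0/k\ge Q-b_\phi\mathcal W$. Altogether,
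\[
|\Xi/k-Q|\le b_\phi\big(\mathcal W+\Gamma/\sqrt k\big).
\]
The right-hand side is a $C/\sqrt k$-Lipschitz function of $(\nv,\nv')$. Its mean tends to $0$ as $k\to\infty$, uniformly in $r$, because $\E\mathcal W\to0$ and $\E\Gamma\le C$. Gaussian concentration gives the claim. \qed
\end{proof}

\section{Relation to Numerical Experiments}
We report no new simulations, but the results bear on those of \cite[Section~4]{bqf}. There, $\Av$ and $\xb$ are standard Gaussian, $m\le n$ and $\epsilon=0$. So $r=m$, and $\norm{\Pv\xb}^2$ is chi-squared with $m$ degrees of freedom. For output weights with independent entries, Theorems~\ref{thm:main}(ii) and~\ref{thm:sharp}(ii) show that the flow needs a width of order $m$, whatever the value of $n$. This agrees with the linear dependence on $m$ observed there. It also shows that convergence with $k<n$, which those authors found surprising, is to be expected.

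The growth of the required width with $n$ in the same experiments is then not a property of the flow. A possible cause is that the step size was fixed while $\norm\Av^2$ grows like $n$, but we do not prove this.

\section{Conclusion and Future Work}
For a two-layer DIP network with a bounded activation and fixed independent output weights, the width needed to reach every noise level is of order $r+\norm{\Pv\xb}^2$. The conditioning of the operator affects the training time but not this width. When all layers of a network of fixed depth are trained, nearly the same width is sufficient.

Three questions remain open. Our lower bounds concern a fixed output layer, and we do not know whether the logarithmic factors in claims (i) and (iii) of Theorem~\ref{thm:main} are needed. The exact threshold $k^\star$ is proved only for Gaussian $\Vv$. Finally, we have treated the flow only, and the largest step size for which gradient descent works at these widths is still to be found.

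\end{document}
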